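# TIGHT BOUNDS FOR DETERMINISTIC SCENARIO SELECTION IN HIGH-DIMENSIONAL TWO-STAGE STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact bundle methods for two-stage stochastic programs save work by solving only some second-stage subproblems at each iteration. We determine how much such strategies can save in the worst case. We consider deterministic methods that make $n$ solves in total and receive only first-order information. The recourse functions are convex and Lipschitz, and the first-stage set is comparable to a Euclidean ball of dimension at least $2n+2$. For every finite scenario distribution and every distance bounding the differences between recourse functions, we find the minimax error up to absolute constants. It is governed by a variant of the Monge–Kantorovich functional of scenario reduction that charges each retained scenario for being solved infrequently. We also treat linear programs with fixed matrices and $r$ bounded random parameters, each entering either the right-hand side or the cost, with Lipschitz dependence. Here dual solutions may be reused and averaged scenarios may be solved. In the worst case over finite distributions, accuracy $\epsilon$ takes a number of solves of exact order $\epsilon^{-2}+\epsilon^{-1-r/2}$.

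**Key words.** two-stage stochastic programs, scenario selection, inexact oracles, lower complexity bounds

**AMS subject classifications.** 90C15, 90C25, 90C60

## 1. Introduction

When a two-stage stochastic program has many scenarios, a decomposition method spends most of its effort in the second stage. Neighboring scenarios give similar information, so it is tempting to skip most of them. But what is saved at one iteration may be lost in accuracy or in further iterations. The quantity that matters is the total number of subproblems solved to reach a given accuracy.

Oliveira, Sagastizábal, and Scheimberg [16] proposed two ways of skipping subproblems inside a bundle method. Their collinearity strategy reuses the dual solution of one scenario for others. Their scenario selection strategy keeps a set $I$ of scenarios, which may change along the iterations. Following [5], its error is bounded by the Monge–Kantorovich functional

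$$c(I)=\sum_{j=1}^N p_j\min_{i\in I}d_{ji},\tag{1.1}$$

where $p_j$ are the probabilities and $d_{ji}$ the distances between scenarios. The analysis in [16] shows that these oracles have bounded errors. It does not count solves, and it leaves open how much a better strategy could gain.

We answer this question for deterministic methods that use first-order information, when the first-stage dimension is large. Let the recourse functions be convex and $L$-Lipschitz, with pairwise differences bounded by $d$. Let the first-stage set be comparable to a ball of radius $R$, and put $\Lambda:=LR$. We prove that the best worst-case error after $n$ solves lies between $1/120$ and $5$ times

$$\frac{\Lambda}{\sqrt n}+\min_{m\in\mathbb Z_+^N,\ \sum_i m_i\le n}\ \sum_{j=1}^Np_j\min_{i}\Big\{d_{ji}+\frac{\Lambda}{1+m_i}\Big\}.\tag{1.2}$$

The integer $m_i$ plays the role of the number of solves given to scenario $i$. The statement holds separately for each $(p,d)$ and each $n$. The upper bound comes from a schedule fixed in advance. Hence selecting scenarios from observed values, as the dynamic variants in [16] do, improves the best worst-case guarantee by at most a constant factor.

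Distances do not capture the linear programming structure behind the collinearity strategy. We therefore also study linear programs with fixed matrices and $r$ random parameters in the unit cube, each entering either the right-hand side or the cost. The optimal value is assumed $\sigma$-Lipschitz in these parameters. A method may reuse dual solutions and may solve at any parameter value. For $\epsilon<\Lambda/16$, the number of solves needed in the worst case over distributions with at most $N$ scenarios is

$$\frac{\Lambda^2}{\epsilon^2}+\frac\Lambda\epsilon\,\min\Big\{N,\Big(\frac\sigma\epsilon\Big)^{r/2}\Big\},\tag{1.3}$$

up to factors depending only on $r$.

The closest earlier result is due to Woodworth and Srebro [21]. They show that deterministic methods need order $N\Lambda/\epsilon$ component evaluations to minimize an average of $N$ convex Lipschitz functions, and they attain this order with proximal subproblems. Their hard functions have equal weights and can differ by amounts of order $\Lambda$. Their bound thus does not address close scenarios, which are the reason for selecting scenarios. Arjevani and Shamir [1] and Zhang and Jaillet [22] show that closeness of *subgradients* reduces the number of communication rounds in distributed optimization proportionally. Closeness of *values* behaves differently. By (1.2), for equiprobable scenarios at mutual distance $\delta$ it saves at most a constant factor once $\epsilon$ is below a fixed fraction of $\delta$.

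The limits of approximating a distribution by a single reduced one are studied in [17], and problem-dependent reduction in [7]. The approach of [16] has been developed into methods with on-demand accuracy [15] and adaptive partitions [20]. We know of no earlier lower bound on the total number of solves that is tight for each scenario distribution and distance.

Our hard instances use the orthogonal resisting oracle of [13], arranged in a chain as in [1], [21]. The main new step extracts an allocation $m$ from the output of an arbitrary method, by means of a maximal function along the chain.

Section 2 fixes the model. Section 3 proves the lower bound in (1.2), and section 4 proves the upper bound and gives examples. Section 5 establishes (1.3). We close with remarks on the scope of the results.

## 2. General setting

Given scenarios $\xi_1,\dots,\xi_N$ with probabilities $p_i>0$, the problem is

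$$\min_{x\in X}\ f(x):=\sum_{i=1}^Np_iQ_i(x),\qquad Q_i(x):=Q(x;\xi_i),\tag{2.1}$$

where the first-stage cost has been absorbed into $Q$. In the linear case, $\xi$ determines the data of

$$Q(x;\xi)=\min\{q^\top y:\ Tx+Wy=h,\ y\ge0\},\tag{2.2}$$

and each dual solution $u$ gives a subgradient $-T^\top u$; see [18, sect. 2.1]. Vector norms are Euclidean, and $B$ is the unit ball. We are given a pseudometric $d_{ij}=d(i,j)$ on $\{1,\dots,N\}$.

*Assumption* 1.

- The set $X\subset\mathbb R^{n_1}$ is closed and convex, with $(R/\sqrt2)B\subseteq X\subseteq RB$.
- Each $Q_i$ is convex and $L$-Lipschitz on $\mathbb R^{n_1}$.
- For all $x$, $i$, and $j$, we have $|Q_i(x)-Q_j(x)|\le d_{ij}$.

The set $X$ may be a polytope, and the upper bounds need only $0\in X\subseteq RB$. The third item is the property that makes (1.1) a bound on the error of scenario reduction.

A *method with budget* $n\ge1$ is a deterministic procedure that knows $X$, $R$, $L$, $p$, and $d$. At step $k\le n$ it chooses a point $z^k\in\mathbb R^{n_1}$ and a scenario $i_k$, using all earlier answers. It then receives $Q_{i_k}(z^k)$ and some $g^k\in\partial Q_{i_k}(z^k)$. We call this a *solve*. Finally, it returns a point $\bar x\in X$. All other computations are free.

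The *error* of a method is the supremum of $f(\bar x)-\min_Xf$ over all instances satisfying Assumption 1 and all correct answers. Let $\mathcal E_n$ be the infimum of the errors of methods with budget $n$. We compare it with

$$\mathcal C_n:=\min\Big\{\mathcal C(m):\ m\in\mathbb Z_+^N,\ \sum_im_i\le n\Big\},\qquad \mathcal C(m):=\sum_{j}p_j\min_i\Big\{d_{ji}+\frac\Lambda{1+m_i}\Big\}.\tag{2.3}$$

Taking $i=j$ shows that each inner minimum is at most $\Lambda$. For a vector $\mu$ and an index set $V$, we write $\mu(V):=\sum_{s\in V}\mu_s$.

## 3. Defining hard instances

We build a path that acquires a new orthogonal segment after each solve. Its $k$th vertex is made optimal for the scenario solved at step $k$. Its endpoint is optimal for all scenarios but stays hidden. To do well on scenario $j$, the output must then be close to a convex combination of vertices at which scenarios near $j$ were solved.

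### 3.1. A resisting oracle

We describe the construction in a form that also serves in section 5. Suppose that $n_1\ge2n+2$. Fix a method, and denote its queries by $(z^k,\xi^k)$ and its output by $\bar x$.

As the method runs, choose orthonormal vectors $v_1,\dots,v_n$ with $v_k\perp z^1,\dots,z^k$. For $k<n$, the vector $v_k$ is chosen after query $k$. The vector $v_n$ is chosen at the end and is also orthogonal to $\bar x$. Set

$$w_1:=0,\qquad w_{k+1}:=w_k+\frac{R}{2\sqrt n}v_k\quad(k<n),\qquad w_{n+1}:=w_n+\frac R2v_n .$$

Since $\|w_{n+1}\|^2\le R^2/2$, the endpoint belongs to $X$.

Let $\Delta_k$ be the set of probability vectors $\mu\in\mathbb R^{n+1}$ supported on $\{1,\dots,k\}$, and put $w(\mu):=\sum_s\mu_sw_s$. Let $\mu^{[k]}\in\Delta_k$ be obtained from $\mu$ by moving to $k$ the mass of all larger indices.

The instance depends on a *penalty* $\Gamma(\mu;\xi)$, which is finite, convex, and polyhedral in $\mu\in\Delta_{n+1}$. It is built from $\xi^1,\dots,\xi^n$ and must satisfy, for each $k\le n$:

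- **(P1)** For $\mu\in\Delta_k$, the function $\Gamma(\mu;\cdot)$ does not depend on the queries after the $k$th.
- **(P2)** $\Gamma(\mu^{[k]};\xi^k)\le\Gamma(\mu;\xi^k)$ for all $\mu\in\Delta_{n+1}$.

Define

$$\Phi^k(x;\xi):=\min_{\mu\in\Delta_k}\{L\|x-w(\mu)\|+\Gamma(\mu;\xi)\},\qquad\Phi:=\Phi^{n+1}.\tag{3.1}$$

These functions are convex and $L$-Lipschitz in $x$. By (P1), $\Phi^k$ is known when query $k$ arrives.

Let $E_k:=\operatorname{span}\{z^1,\dots,z^k,v_1,\dots,v_{k-1}\}$. We answer query $k$ with the value $\Phi^k(z^k;\xi^k)$ and with a subgradient $g^k\in E_k$, at $z^k$, of the restriction of $\Phi^k(\cdot;\xi^k)$ to $E_k$.

At the end, let $G$ consist of $g^1,\dots,g^n$ and, for each $j\le N$, one subgradient of $\Phi(\cdot;\xi_j)$ at $\bar x$. The hard instance is

$$Q(x;\xi):=\min_{\mu\in\Delta_{n+1}}\Big\{\max_{g\in G}g^\top(x-w(\mu))+\Gamma(\mu;\xi)\Big\}.\tag{3.2}$$

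**Lemma 3.1** (consistency of the answers). *Under* (P1) *and* (P2), *the following holds.*

(i) *The function $Q(\cdot;\xi)$ is convex and $L$-Lipschitz, and $Q\le\Phi$.*

(ii) *Every affine minorant of $\Phi(\cdot;\xi)$ with slope in $G$ is a minorant of $Q(\cdot;\xi)$.*

(iii) *All answers are correct for $Q$, and $Q(\bar x;\xi_j)=\Phi(\bar x;\xi_j)$ for all $j$.*

*Proof.* Item (i) holds because partial minimization preserves convexity and all elements of $G$ have norm at most $L$.

For (ii), let $A$ be such a minorant, with slope $g$. For every $\mu$ we have $\Gamma(\mu;\xi)\ge\Phi(w(\mu);\xi)\ge A(w(\mu))$. Hence $g^\top(x-w(\mu))+\Gamma(\mu;\xi)\ge A(x)$.

For (iii), let $P_k$ be the orthogonal projection onto $E_k$. Since $v_s\perp E_k$ for $s\ge k$, we have $P_kw(\mu)=w(\mu^{[k]})$. Together with (P2), this gives

$$\Phi^k(P_kx;\xi^k)\le\Phi(x;\xi^k)\le\Phi^k(x;\xi^k)\quad\text{for all }x.\tag{3.3}$$

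Both $z^k$ and $g^k$ lie in $E_k$, so the $k$th answer is correct for $\Phi$. Now apply (i) and (ii) to the linearizations of $\Phi$ at the queries and at $\bar x$. ∎

### 3.2. Weights determined by the output

The next lemma assigns a weight to each step. The output can be close to a combination of path vertices only if those vertices have large total weight. The same weights work for all combinations, which lets us treat all scenarios at once.

**Lemma 3.2.** *There are weights $\omega_1,\dots,\omega_n>0$ with $\sum_s\omega_s\le n$ such that every $\mu\in\Delta_{n+1}$ satisfies*

(i) $L\|\bar x-w(\mu)\|\ge\Lambda\mu_{n+1}/2$;

(ii) $L\|\bar x-w(\mu)\|\ge\dfrac{\Lambda}{80\,\omega(V)}-\dfrac{\Lambda}{6\sqrt n}$ *for every $V\subseteq\{1,\dots,n\}$ with $\mu(V)\ge1/2$.*

*Proof.* Put $\nu:=\mu^{[n]}$. Since $\bar x-w(\nu)\perp v_n$,

$$\|\bar x-w(\mu)\|^2=\|\bar x-w(\nu)\|^2+(R\mu_{n+1}/2)^2,$$

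which proves (i).

Let $w(\lambda)$, with $\lambda\in\Delta_n$, be the projection of $\bar x$ onto the convex hull of $w_1,\dots,w_n$. Write $F_\lambda(t):=\sum_{s\le t}\lambda_s$, and define $F_\nu$ likewise. For $k<n$, the coefficient of $v_k$ in $w(\lambda)$ is $R(1-F_\lambda(k))/(2\sqrt n)$. Therefore

$$L\|\bar x-w(\mu)\|\ge L\|w(\lambda)-w(\nu)\|=\frac{\Lambda}{2\sqrt n}\|F_\lambda-F_\nu\|_{L^2(\mathbb R)}.\tag{3.4}$$

Let $F$ be the distribution function of the density equal to $\lambda_s$ on $[s-\frac12,s+\frac12)$. Then

$$\|F-F_\lambda\|_{L^2}^2=\sum_s\lambda_s^2/12\le1/12.\tag{3.5}$$

*Definition of the weights.* Let $M_s:=2\max_J\lambda(J)/|J|$, where $J$ ranges over the integer intervals in $\{1,\dots,n\}$ containing $s$. Then $M_s>0$ and

$$|F(t)-F(s)|\le M_s|t-s|\quad\text{for all }t\in\mathbb R.\tag{3.6}$$

Indeed, at $t=s\pm(l+\frac12)$, with $l\ge0$ an integer, the left side is at most $M_s(l+1)/2\le M_s(l+\frac12)$. The general case follows because $F$ is affine between consecutive half-integers.

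Suppose that $l$ indices satisfy $M_s\ge\tau$. Their maximizing intervals cover them, and a minimal subcover contains each integer at most twice. Summing over this subcover gives

$$l\le\sum_J|J|\le\sum_J2\lambda(J)/\tau\le4/\tau.$$

So the $l$th largest $M_s$ is at most $4/l$, and $\sum_s\sqrt{M_s}\le4\sqrt n$. (This is Kolmogorov's inequality for the Hardy–Littlewood maximal function.) The weights $\omega_s:=\sqrt{nM_s}/4$ thus sum to at most $n$, and they do not depend on $\mu$.

*Contribution of each jump of $F_\nu$.* Let $\pi_s$ be the projection of $\mathbb R$ onto $[F_\nu(s-1),F_\nu(s)]$. These intervals tile $[0,1]$. For $a,b\in[0,1]$ we have $|a-b|=\sum_s|\pi_s(a)-\pi_s(b)|$, and so

$$\|F-F_\nu\|^2_{L^2}\ge\sum_{s=1}^n\int_{\mathbb R}\big(\pi_s(F(t))-\pi_s(F_\nu(t))\big)^2dt.$$

The value $\pi_s(F_\nu(t))$ is the left endpoint of the $s$th interval for $t<s$, and its right endpoint for $t\ge s$. Let $\alpha$ and $\beta$ be the distances from $\pi_s(F(s))$ to these endpoints, so that $\alpha+\beta=\nu_s$. By (3.6), the $s$th integral is at least

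$$\int_0^\infty\big[(\alpha-M_st)_+^2+(\beta-M_st)_+^2\big]dt=\frac{\alpha^3+\beta^3}{3M_s}\ge\frac{\nu_s^3}{12M_s}.$$

As in quantization theory [6], we conclude with Hölder's inequality:

$$\frac12\le\nu(V)\le\Big(\sum_{s\in V}\frac{\nu_s^3}{M_s}\Big)^{1/3}\Big(\frac{4\,\omega(V)}{\sqrt n}\Big)^{2/3}.$$

It follows that $\|F-F_\nu\|^2_{L^2}\ge n/(1536\,\omega(V)^2)$. Since $\sqrt{1536}<40$ and $2\sqrt{12}>6$, item (ii) follows from (3.4) and (3.5). ∎

### 3.3. The lower bound

We now convert the weights into an allocation for (2.3).

**Theorem 3.1.** *Under Assumption* 1, *if $n_1\ge2n+2$, then*

$$\mathcal E_n\ge\frac1{120}\Big(\mathcal C_n+\frac\Lambda{\sqrt n}\Big).$$

*The bound remains valid for linear second-stage problems* (2.2) *in which $W$, $T$, and $h$ do not depend on the scenario.*

*Proof.* Fix a method with error $E$. We use two instances.

The first is classical [13]. All scenarios have the function $L\max_{s\le n+1}v_s^\top x$. Here the $v_s$ are orthonormal, $z^{n+1}:=\bar x$, and $v_k\perp z^1,\dots,z^k$ is chosen as soon as $z^k$ is known. At $z^k$ the maximum is attained by some $s\le k$, so the query can be answered. The value at $\bar x$ is nonnegative. The point $-R\sum_sv_s/\sqrt{2n+2}$ lies in $X$ and has value $-\Lambda/\sqrt{2n+2}$. Hence

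$$\Lambda/\sqrt n\le2E.\tag{3.7}$$

The second instance is (3.2), with $\xi^k=\xi_{i_k}$ and

$$\Gamma(\mu;\xi_j):=\sum_{s=1}^n\mu_s\,d(j,i_s).$$

Property (P1) is clear, and (P2) holds because $d\ge0$ and $d(i_k,i_k)=0$. The triangle inequality gives $|Q_i-Q_j|\le d_{ij}$, so Assumption 1 holds.

Put $e_j:=\Phi(\bar x;\xi_j)\ge0$. Since $Q_j(w_{n+1})\le0$ for all $j$, Lemma 3.1 yields

$$\sum_jp_je_j\le E.\tag{3.8}$$

Let $J:=\{j:e_j\le\Lambda/8\}$. For $j\in J$, define $V_j:=\{s\le n:d(j,i_s)\le4e_j\}$, and let $\mu$ attain the minimum defining $e_j$. Lemma 3.2(i) gives $\mu_{n+1}\le1/4$, and Markov's inequality gives $\mu(\{1,\dots,n\}\setminus V_j)\le1/4$. Thus $\mu(V_j)\ge1/2$. In particular $V_j\neq\emptyset$, and Lemma 3.2(ii) gives

$$\frac{\Lambda}{\omega(V_j)}\le80e_j+\frac{14\Lambda}{\sqrt n}.\tag{3.9}$$

Next we use the filtering argument of [10]. Scan $J$ in nondecreasing order of $e_j$, and retain $j$ if $V_j$ is disjoint from the sets of the indices already retained. Put $m_i:=\lfloor\omega(V_i)\rfloor$ for retained $i$, and $m_i:=0$ otherwise. By disjointness, $\sum_im_i\le n$.

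For each $j\in J$ there is a retained $i$ with $e_i\le e_j$ and $V_i\cap V_j\ne\emptyset$. Then $d_{ji}\le4e_j+4e_i\le8e_j$, and (3.9) for $i$ gives

$$d_{ji}+\frac{\Lambda}{1+m_i}\le88e_j+\frac{14\Lambda}{\sqrt n}.$$

For $j\notin J$, the inner minimum in (2.3) is at most $\Lambda<8e_j$. By (3.8), $\mathcal C_n\le88E+14\Lambda/\sqrt n$. With (3.7) we obtain $\mathcal C_n+\Lambda/\sqrt n\le118E$.

Finally, (3.2) is the value of the linear program

$$\min_{\mu\ge0,\ t,\ \theta}\Big\{\theta+\Gamma(\mu;\xi_j):\ w(\mu)+t=x,\ \ \sum_s\mu_s=1,\ \ \theta\ge g^\top t\ \ (g\in G)\Big\}.\tag{3.10}$$

Splitting the free variables and adding slacks puts it in the form (2.2), with only the cost depending on $j$. The first instance has the same form, with $w\equiv0$, $\Gamma\equiv0$, and $G=\{Lv_s\}$. ∎

The right-hand side of (3.10) is $h-Tx=(x,1,0,\dots,0)$ for every method. So the bound also holds when $h$ and $T$ are disclosed.

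## 4. An incremental method attaining the bound

To show that Theorem 3.1 is sharp, we solve one scenario per iteration, as in incremental subgradient methods [11]. The master program is of dual averaging type [14]. It has extra terms that keep the mean trial points of different scenarios together. These terms come from dualizing consensus constraints, an idea used in distributed optimization in [9] and, with unequal update rates, in [22].

### 4.1. The algorithm

The input is a set $I$ of scenarios, positive probabilities $\tilde p_i$ on $I$, and integers $\ell_i\ge1$. Let $\tilde f:=\sum_{i\in I}\tilde p_iQ_i$, and put

$$K:=\sum_i\ell_i,\qquad S:=\sum_i\frac{\tilde p_i}{\ell_i},\qquad\beta_i:=\frac{\tilde p_i}{2}\Big(\frac1{\ell_i}+S\Big),$$

so that $\sum_i\beta_i=S$. We use the Huber functions

$$H_i(u):=\max_{\|t\|\le L}\Big\{t^\top u-\frac{R\beta_i}{2L}\|t\|^2\Big\}.$$

Each $H_i$ is convex and $L$-Lipschitz, and its gradient is $L/(R\beta_i)$-Lipschitz. Moreover, $H_i(0)=0$ and $H_i(u)\ge L\|u\|-\Lambda\beta_i/2$.

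**Algorithm 1** (incremental method with unequal frequencies).

**Step 0 (schedule).** Sort the $K$ pairs $\big(i,(l-\frac12)/\ell_i\big)$, for $i\in I$ and $1\le l\le\ell_i$, by their second entry. Let $i_k$ be the first entry of the $k$th pair. Set

$$a_k:=\tilde p_{i_k}/\ell_{i_k},\qquad b_{ik}:=a_k(\mathbf 1_{i_k=i}-\tilde p_i),\qquad\gamma:=3L\|a\|/R,$$

as well as $z^1:=0$ and $k:=1$.

**Step 1 (oracle call).** Solve scenario $i_k$ at $z^k$ to obtain $g^k$.

**Step 2 (master program).** Let $z^{k+1}$ minimize over $X$ the function

$$\phi_k(x):=\sum_{s\le k}a_s(x-z^s)^\top g^s+\frac12\Big(\gamma+\frac{LS}R\Big)\|x\|^2-\sum_{i\in I}H_i\Big(\sum_{s\le k}b_{is}(z^s-x)\Big).$$

**Step 3 (loop).** If $k=K$, return $\bar x:=\sum_{s\le K}a_sz^s$. Otherwise increase $k$ by 1 and go to Step 1.

**Lemma 4.1.** *Under Assumption* 1, *each $\phi_k$ is $\gamma$-strongly convex, and*

$$\tilde f(\bar x)-\tilde f(x)\le\Lambda(S+3\|a\|)\quad\text{for all }x\in X,\qquad\text{where }\|a\|^2=\sum_i\tilde p_i^2/\ell_i .$$

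*Proof.* Let $\tau$ be the second entry of the $k$th pair. The number of occurrences of $i$ among $i_1,\dots,i_k$ differs from $\tau\ell_i$ by at most $1/2$. Therefore

$$\Big|\sum_{s\le k,\ i_s=i}a_s-\tau\tilde p_i\Big|\le\frac{\tilde p_i}{2\ell_i},\qquad\Big|\sum_{s\le k}a_s-\tau\Big|\le\frac S2,\qquad\Big|\sum_{s\le k}b_{is}\Big|\le\beta_i.$$

As a function of $x$, the $i$th Huber term thus has an $(L\beta_i/R)$-Lipschitz gradient. These constants sum to $LS/R$, which proves strong convexity.

Since $\sum_i|b_{ik}|\le2a_k$, we have $\phi_k(x)\ge\phi_{k-1}(x)-3La_k\|x-z^k\|$. The point $z^k$ minimizes $\phi_{k-1}$ over $X$, so for $x\in X$,

$$\phi_k(x)\ge\phi_{k-1}(z^k)+\frac\gamma2\|x-z^k\|^2-3La_k\|x-z^k\|\ge\min_X\phi_{k-1}-\frac{9L^2a_k^2}{2\gamma}.$$

Starting from $\min_X\phi_0=0$, we obtain $\phi_K\ge-\frac32\Lambda\|a\|$ on $X$.

We now bound the three parts of $\phi_K(x)$ from above. Let $\bar x_i$ be the mean of the points at which scenario $i$ was solved. By convexity and Lipschitz continuity, the linear part is at most

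$$\tilde f(x)-\sum_i\tilde p_iQ_i(\bar x_i)\le\tilde f(x)-\tilde f(\bar x)+L\sum_i\tilde p_i\|\bar x_i-\bar x\|.$$

The quadratic part is at most $\frac32\Lambda\|a\|+\frac12\Lambda S$. Since $\sum_{s\le K}b_{is}=0$, the argument of $H_i$ equals $\tilde p_i(\bar x_i-\bar x)$. The last part, with its minus sign, is therefore at most $-L\sum_i\tilde p_i\|\bar x_i-\bar x\|+\frac12\Lambda S$. Adding the three bounds completes the proof. ∎

### 4.2. The minimax error

It remains to choose the input of Algorithm 1.

**Theorem 4.1.** *Under Assumption* 1, *if $n_1\ge2n+2$, then for every $(p,d)$,*

$$\frac1{120}\Big(\mathcal C_n+\frac\Lambda{\sqrt n}\Big)\le\mathcal E_n\le5\Big(\mathcal C_n+\frac\Lambda{\sqrt n}\Big).$$

*The upper bound holds for every $n_1$, with a sequence of scenarios fixed in advance.*

*Proof.* The lower bound is Theorem 3.1.

Let $m$ attain $\mathcal C_n$, and let $\iota(j)$ attain the $j$th inner minimum in (2.3). Discard scenario $j$ if $m_{\iota(j)}\le1$, in which case its inner minimum is at least $\Lambda/2$. Let $\alpha$ be the discarded probability. If $\alpha=1$, the output $\bar x=0$ has error at most $\Lambda\le2\mathcal C_n$.

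Otherwise, move the probability of each remaining $j$ to $\iota(j)$ and divide by $1-\alpha$. This defines $I$ and $\tilde p$, with $m_i\ge2$ on $I$. Take

$$\ell_i:=\lfloor m_i/2\rfloor+\lfloor n\tilde p_i/2\rfloor.$$

Then $K\le n$, $\ell_i\ge(1+m_i)/4$, and $\ell_i\ge n\tilde p_i/2$. The last inequality gives $\|a\|^2\le2/n$. By Assumption 1 and Lemma 4.1, for $x\in X$,

$$f(\bar x)-f(x)\le2\Lambda\alpha+\sum_{j\text{ remaining}}p_j\Big(2d(j,\iota(j))+\frac{\Lambda}{\ell_{\iota(j)}}\Big)+3\Lambda\|a\|\le4\,\mathcal C_n+\frac{3\sqrt2\,\Lambda}{\sqrt n}.\qquad∎$$

Dividing the budget equally within a nonempty set $I$ relates the new functional to (1.1):

$$\mathcal C_n\le c(I)+\Lambda|I|/n.\tag{4.1}$$

In the following examples, $n_1$ is large enough for the lower bounds to apply.

*Example* 1 (going below the oracle error). Take $N$ equiprobable scenarios at mutual distance $\delta\le\Lambda$. In any allocation, at least half of them have $m_j\le2n/N$. Hence

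$$\mathcal C_n\ge\frac12\min\Big\{\delta,\frac{\Lambda}{1+2n/N}\Big\}\ge\frac16\min\Big\{\delta,\frac{\Lambda N}n\Big\}.\tag{4.2}$$

Together with (4.1) for $|I|=1$ and $|I|=N$, this shows that $\mathcal E_n$ has order $\Lambda/\sqrt n+\min\{\delta,\Lambda N/n\}$.

Any single scenario is here an inexact oracle in the sense of [16, eq. (3.3)], with $\epsilon_f=\epsilon_g=\delta$. Accuracy $15\delta$ is reached once $n\ge(\Lambda/\delta)^2$, whatever $N$ is. Accuracy $\delta/720$ requires more than $N\Lambda/\delta$ solves, the same order as for unrelated scenarios.

*Example* 2 (scenarios in a cube). Let $\xi_i\in[0,1]^r$ and $d_{ij}=\sigma\|\xi_i-\xi_j\|$. Fix $\Lambda$, $\sigma$, and $r\ge1$, and let $\epsilon\to0$. Taking for $I$ a net in (4.1) shows that $O(\epsilon^{-1-r})$ solves suffice for every distribution. This order is necessary for a uniform grid of mesh $720\epsilon/\sigma$, because (4.2) uses only that the distances are at least $\delta$.

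On this grid, consider a method that solves, at every trial point, all scenarios of a set with $c(I)\le\epsilon$. Each such set contains at least half of the grid. In the instance behind (3.7) all scenarios give the same answer, so at least $\Lambda^2/(4\epsilon^2)$ trial points are needed. The method thus makes $\Omega(\epsilon^{-2-r})$ solves in the worst case, a factor of order $1/\epsilon$ above the optimum.

*Example* 3 (unequal frequencies). The right side of (4.1) cannot replace $\mathcal C_n$ in Theorem 4.1, even for the best $I$. Let all distances between distinct scenarios equal $\Lambda$, and let $t\ge2$ be an integer. Let $t^2$ scenarios share probability $1-1/t$ equally, let $t^3$ scenarios share the rest equally, and take $n=2t^4$.

Allocating $t^2$ solves to each scenario of the first group and $t$ to each of the second gives $\mathcal E_n\le15\Lambda/t^2$. On the other hand, any set $I$ either contains or misses at least half of the second group. In both cases $c(I)+\Lambda|I|/n\ge\Lambda/(4t)$.

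## 5. Exploiting the linear structure

The collinearity oracles of [16] use more than distances. One evaluates a dual solution at the right-hand sides of other scenarios. The other also solves a problem with averaged costs. We now allow both operations.

*Assumption* 2.

- The set $X$ is as in Assumption 1.
- The scenarios $\xi=(\eta,\zeta)$ lie in $\Xi:=[0,1]^{r_1}\times[0,1]^{r_2}$, where $r:=r_1+r_2\ge1$.
- In (2.2), $W$ and $T$ are fixed, $h$ is affine in $\eta$, and $q$ is affine in $\zeta$.
- On $\mathbb R^{n_1}\times\Xi$, the function $Q$ is finite, $L$-Lipschitz in $x$, and $\sigma$-Lipschitz in $\xi$.

Then $Q$ is convex in $(x,\eta)$ and concave in $\zeta$.

A method now also knows $\sigma$ and the points $\xi_i$. It may solve at *any* $(z,\xi)\in\mathbb R^{n_1}\times\Xi$. For some optimal primal-dual pair $(y,u)$, it receives the affine functions

$$(x,\eta)\mapsto u^\top(h(\eta)-Tx)\qquad\text{and}\qquad\zeta\mapsto q(\zeta)^\top y.$$

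When $Q$ is finite everywhere, linear programming duality shows that the possible answers consist exactly of the value, any subgradient in $(x,\eta)$, and any supergradient in $\zeta$.

Let $n(\epsilon)$ be the least budget with the following property: for every $n_1$, every admissible $X$, and every distribution on $\Xi$ with at most $N$ atoms, some deterministic method has error at most $\epsilon$ on all instances satisfying Assumption 2.

### 5.1. Reducing the distribution

Let $\mathcal F$ be the set of $1$-Lipschitz functions on $\Xi$ that are convex in $\eta$, concave in $\zeta$, and bounded in absolute value by $\sqrt r$. We need a quadrature rule for $\mathcal F$. For convex integrands and Lebesgue measure, the rate below is that of [8]. The proof combines Beck's partial coloring [3], repeated reweighting as in [19], and the following two published results.

- (Bronshtein [4].) Consider the convex functions on a box in $\mathbb R^r$ with a given uniform bound and Lipschitz constant. They can be covered by $\exp(C\tau^{-r/2})$ sup-norm balls of radius $\tau$, with $C$ independent of $\tau$.
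- (Artstein, Milman, and Szarek [2].) There are absolute constants $c_1,c_2$ with the following property. If a symmetric convex body $D$ is covered by $\mathcal N$ translates of $B$, then $B$ is covered by at most $\mathcal N^{c_2}$ translates of $c_1D^\circ$, where $D^\circ$ is the polar of $D$.

**Lemma 5.1.** *For every finitely supported probability $P$ on $\Xi$ and every integer $M\ge1$, there is a probability $\tilde P$ on at most $M$ atoms of $P$ such that*

$$\Big|\int\varphi\,d(P-\tilde P)\Big|\le C_rM^{-2/r}\quad\text{for all }\varphi\in\mathcal F,$$

*where $C_r$ depends only on $r$.*

*Proof.* For $\varphi\in\mathcal F$ and $t\in[-1,1]^{r_2}$, put

$$\varphi^\#(\eta,t):=\max_{\zeta\in[0,1]^{r_2}}\{\varphi(\eta,\zeta)-t^\top\zeta\}.$$

This function is jointly convex, and its bound and Lipschitz constant depend only on $r$. Since $\varphi(\eta,\cdot)$ has a supergradient of norm at most 1 at each point, $\varphi(\eta,\zeta)=\min_t\{\varphi^\#(\eta,t)+t^\top\zeta\}$. Thus $\varphi\mapsto\varphi^\#$ preserves sup-norm distances, and Bronshtein's estimate holds for $\mathcal F$, with $C$ depending only on $r$.

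Suppose that $P$ has $s\ge2$ atoms. Number the $l:=\lceil s/2\rceil$ lightest ones first, so that $p_i\le1/l$ for $i\le l$. The set

$$D:=\big\{\big(p_i(\varphi-\tilde\varphi)(\xi_i)\big)_{i\le l}:\ \varphi,\tilde\varphi\in\mathcal F\big\}\subset\mathbb R^l$$

is compact, convex, and symmetric. It is covered by $\exp(2C\tau^{-r/2})$ balls of radius $\rho:=2\tau/\sqrt l$.

Apply [2] to the body $(D+\rho B)/(2\rho)$, whose polar lies in $2\rho D^\circ$. It follows that $\{-1,1\}^l\subset\sqrt l\,B$ is covered by $\exp(2c_2C\tau^{-r/2})$ translates of $4c_1\tau D^\circ$. Choose $\tau$, of order $l^{-2/r}$, so that this number equals $e^{l/16}$.

Some translate contains at least $2^le^{-l/16}$ sign vectors. By Hoeffding's inequality, a Hamming ball of radius $l/4$ contains at most $2^le^{-l/8}$. So two sign vectors in that translate differ in more than $l/4$ coordinates. Half their difference is a vector $\chi\in\{-1,0,1\}^l\cap4c_1\tau D^\circ$. After a change of sign if necessary, more than $l/8$ of its entries equal $-1$.

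Replace $p_i$ by $(1+\chi_i)p_i$ for $i\le l$. This removes more than $s/16$ atoms. It changes the integral of each $\varphi\in\mathcal F$, including the constant 1, by at most $4c_1\tau$. The total mass stays positive because $l<s$. Normalizing it changes each integral by at most a further $4c_1\tau\sqrt r$.

Each such step therefore costs $O(s^{-2/r})$. Repeat it while more than $M$ atoms remain. The numbers of atoms decrease geometrically, so the total cost is $O(M^{-2/r})$. ∎

### 5.2. The number of solves

Lemma 5.1 halves the exponent $r$ of Example 2. The next result shows that no use of dual solutions or averaged scenarios can do better.

**Theorem 5.1.** *Under Assumption* 2, *for every split $r=r_1+r_2$, every $N\ge1$, and $0<\epsilon<\Lambda/16$, the number $n(\epsilon)$ equals*

$$\frac{\Lambda^2}{\epsilon^2}+\frac\Lambda\epsilon\min\Big\{N,\Big(\frac\sigma\epsilon\Big)^{r/2}\Big\}$$

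*up to positive factors depending only on $r$. The lower bound on a budget $n$ applies whenever $n_1\ge2n+2$.*

*Proof. Upper bound.* For each $x$, the function $(Q(x;\cdot)-Q(x;0))/\sigma$ belongs to $\mathcal F$. Lemma 5.1 gives $I$ and $\tilde p$, independent of the instance, such that $|f-\tilde f|\le\epsilon/4$ and

$$|I|\le\min\{N,\lceil(4C_r\sigma/\epsilon)^{r/2}\rceil\}.$$

Run Algorithm 1 with $\ell_i:=\lceil4\Lambda/\epsilon\rceil+\lfloor144\,\tilde p_i\Lambda^2/\epsilon^2\rfloor$. Then $\Lambda S\le\epsilon/4$ and $3\Lambda\|a\|\le\epsilon/4$, so the error is at most $\epsilon$ by Lemma 4.1. The number of solves is at most $5|I|\Lambda/\epsilon+144\Lambda^2/\epsilon^2$.

*Lower bound: the instance.* The instance behind (3.7) does not depend on $\xi$, and it gives $n\ge\Lambda^2/(4\epsilon^2)$. For the other term, put

$$\sigma_0:=\frac{\sigma}{2\sqrt r},\qquad\kappa:=\Big\lfloor\min\Big\{N^{1/r},\sqrt{\sigma_0/(9\epsilon)}\Big\}\Big\rfloor.$$

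If $\kappa=0$, then $\sigma/\epsilon<18\sqrt r$, and the first bound suffices. Otherwise let $\delta:=\sigma_0/\kappa^2\ge9\epsilon$.

Let $Z_1$ and $Z_2$ be the grids with coordinates in $\{1/\kappa,2/\kappa,\dots,1\}$, in dimensions $r_1$ and $r_2$. A grid of dimension zero is a single point. The scenarios are the $M:=\kappa^r$ points $\xi_j=(\eta_j,\zeta_j)$ of $Z_1\times Z_2$, with equal probabilities. For a grid point $b$, define the affine function

$$\psi_b(t):=\sigma_0(\|t\|^2-\|t-b\|^2).$$

Fix a method with budget $n$ and error at most $\epsilon$. For its query $\xi^s=(\eta^s,\zeta^s)$, let $(\hat\eta^s,\hat\zeta^s)$ be a nearest grid point, and put

$$A_s:=\{b\in Z_1:\ \|b-\hat\eta^s\|_\infty\le1/\kappa\}.$$

We use the construction of section 3.1 with

$$\Gamma(\mu;\eta,\zeta):=\max_{b\in Z_1}\Big\{\psi_b(\eta)+\delta\!\!\sum_{s\le n:\ b\notin A_s}\!\!\mu_s\Big\}-\sum_{s\le n}\mu_s\psi_{\hat\zeta^s}(\zeta)-\mu_{n+1}\max_{b\in Z_2}\psi_b(\zeta).\tag{5.1}$$

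This penalty is convex in $(\mu,\eta)$ and concave in $\zeta$. It is $\sigma$-Lipschitz in $\xi$, because its affine pieces have gradients of norm at most $2\sigma_0\sqrt r=\sigma$.

To write (3.2) as a linear program, start from (3.10). Add a variable constrained to equal $\eta$ and an epigraph variable for the first maximum in (5.1). Split $\mu_{n+1}$ into one nonnegative variable for each $b\in Z_2$, with cost $-\psi_b(\zeta)$. Then $\eta$ enters only the right-hand side and $\zeta$ only the cost, both affinely. So Assumption 2 holds, and $Q$ is finite everywhere.

*Lower bound: consistency.* Property (P1) is clear. We prove (P2) at every point $(\eta,\zeta^k)$ with $\|\eta-\eta^k\|_\infty\le1/(2\kappa)$.

At such a point the first maximum in (5.1) is attained in $A_k$, for every $\mu$. To see this, suppose that a coordinate of $b$ is at least $2/\kappa$ away from that of $\hat\eta^k$. Moving it one grid step toward $\hat\eta^k$ brings it closer to the corresponding coordinate of $\eta$ without passing it. The move raises $\psi_b(\eta)$ by at least $\delta$ and lowers the other term by at most $\delta$.

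For $b\in A_k$, replacing $\mu$ by $\mu^{[k]}$ does not increase the sum inside the maximum. It does not increase the last two terms of (5.1), taken together, because $\hat\zeta^k$ maximizes $\psi_b(\zeta^k)$ over $Z_2$. This proves (P2), and hence (3.3), at all these points.

We can now give complete answers. At query $k$ we return the value of $\Phi^k$, a joint subgradient of $\Phi^k(\cdot;\cdot,\zeta^k)$ restricted to $E_k\times\mathbb R^{r_1}$, and a supergradient of $\Phi^k(z^k;\eta^k,\cdot)$. The $x$-component of the joint subgradient serves as $g^k$.

By (3.3), the joint linearization is a minorant of $\Phi(\cdot;\cdot,\zeta^k)$ near $(z^k,\eta^k)$, exact at that point. By convexity it is a global minorant. Lemma 3.1(ii), applied for each $\eta$, makes it a minorant of $Q(\cdot;\cdot,\zeta^k)$. The supergradient is correct for $Q$ because $Q\le\Phi^k$, with equality at the query.

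*Lower bound: counting.* Let $V_j:=\{s\le n:\ \eta_j\in A_s,\ \zeta_j=\hat\zeta^s\}$ and $\Gamma_j:=\sigma_0(\|\eta_j\|^2-\|\zeta_j\|^2)$. Taking $b=\eta_j$ in the first maximum of (5.1) gives

$$\Gamma(\mu;\xi_j)\ge\Gamma_j+\delta\,\mu(\{1,\dots,n\}\setminus V_j),\tag{5.2}$$

with equality when $\mu_{n+1}=1$. Hence $Q(w_{n+1};\xi_j)\le\Gamma_j$, and the nonnegative numbers $e_j:=\Phi(\bar x;\xi_j)-\Gamma_j$ have mean at most $\epsilon$.

Each step belongs to at most $3^r$ of the sets $V_j$. With the weights of Lemma 3.2, at least half of the scenarios therefore satisfy $\omega(V_j)\le2\cdot3^rn/M$. One of these has $e_j\le2\epsilon$. Let $\mu$ attain the minimum in $\Phi(\bar x;\xi_j)$ for this $j$.

Since $2\epsilon<\min\{\Lambda/8,\delta/4\}$, Lemma 3.2(i) and (5.2) give $\mu(V_j)\ge1/2$. Lemma 3.2(ii) and (3.7) then yield

$$\frac{\Lambda M}{160\cdot3^rn}\le2\epsilon+\frac{\Lambda}{6\sqrt n}\le\frac73\,\epsilon.$$

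Thus $n\ge\Lambda M/(400\cdot3^r\epsilon)$. The result follows because $M\ge2^{-r}\min\{N,(\sigma_0/(9\epsilon))^{r/2}\}$. ∎

The constants in the added constraints can be multiplied by $\sum_s\mu_s=1$. The right-hand side then becomes $(x,\eta,1,0,\dots,0)$ for every method. So the lower bound also applies to methods that know $h$ and $T$ and test collinearity. When $r_1=0$, it holds although all right-hand sides coincide.

## 6. Concluding remarks

In the deterministic, high-dimensional model considered here, Theorems 4.1 and 5.1 give the limits of the two strategies in [16]. Take scenarios in an $r$-dimensional cube, with no bound on their number. The worst-case numbers of solves compare as follows.

| Strategy | Order of the number of solves |
|---|---|
| Solving a set with $c(I)\le\epsilon$ at every trial point | at least $\epsilon^{-2-r}$ |
| Best method using distances only (Assumption 1) | exactly $\epsilon^{-1-r}$ |
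| Best method using the linear structure (Assumption 2) | exactly $\epsilon^{-2}+\epsilon^{-1-r/2}$ |

Under Assumption 2, the stochastic problem thus has the same order of complexity as a single-scenario problem if and only if $r\le2$.

The restrictions of the model matter. Random sampling attains expected error $O(\Lambda/\sqrt n)$ for every distribution [12], so $\mathcal C_n$ measures the price of a deterministic guarantee. The lower bounds need a large first-stage dimension, and they let the solver choose among optimal solutions. They do not cover methods that work directly with $W$ and $q$.

The upper bounds count only second-stage solves. We have not addressed the cost of the master programs, of minimizing (2.3), or of constructing the rule in Lemma 5.1. Finally, Theorem 5.1 is a worst case over distributions. A formula like (1.2) for each individual distribution under Assumption 2 remains open.
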